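# Selective Sampling for Hereditary Classes of Pairwise Relations: Almost Linear Whenever Subquadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $n$ items can be fitted to arbitrary pairwise labels, within a factor $1+\varepsilon$ of the optimal loss, after reading almost linearly many labels. We determine which other kinds of relations share this property. Consider any class of pairwise relations, over a fixed finite set of labels, that is closed under renaming and deleting items. We prove four results. (1) For fixed $\varepsilon$, the query complexity of the class is $O(1)$, $n^{1+o(1)}$ or $\Theta(n^2)$. In particular, if $o(n^2)$ queries identify a member of the class from noise-free labels, then $\varepsilon^{-2}n^{1+o(1)}$ queries give a $(1+\varepsilon)$-approximation from adversarial labels. (2) The quadratic case is characterized by an explicit family of obstructions. (3) When a query has two possible answers, as for tournaments and graphs, the factor $n^{o(1)}$ is polylogarithmic. (4) For partial orders and preorders of width $w$, $\varepsilon^{-2}w^4\,n\,\mathrm{polylog}\,n$ queries suffice. The constants in (1) and (3) depend on the class. All bounds count queries, not running time.

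## 1 Introduction

Many learning tasks ask for a structured relation on $n$ items that agrees as well as possible with a noisy label on each pair. Reading every label takes quadratically many queries. We ask when this can be avoided without giving up a multiplicative guarantee on the loss.

For linear orders, Ailon [2] showed that $n\,\mathrm{poly}(\log n,\varepsilon^{-1})$ adaptive queries suffice. Ailon, Begleiter and Ezra [3] extended this to arbitrary sets of linear orders, using what they call $\varepsilon$-smooth approximations of the relative regret. Their full paper [4] also treats clusterings with a bounded number of clusters. Each application has its own construction, and they suggest that the method should have further uses.

There is a simple obstacle. If the number of clusters is unbounded, then all items may be singletons except for one hidden pair, and finding that pair takes $\Omega(n^2)$ queries. We call a configuration of this kind a *needle*. Our main theorem says that, in a hereditary class, needles are the only obstacle. A class that contains arbitrarily large needles needs $\Omega(n^2)$ queries even without noise. Every other class can be learned under adversarial noise with $\varepsilon^{-2}n^{1+o(1)}$ queries. As in [3], the upper bound also holds for every restricted search space inside the class.

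The criterion is easy to apply. Rankings with ties, locally transitive tournaments and partial orders of bounded width are needle-free. Semiorders, general partial orders and general clusterings are not. For partial orders of width $w$ we also obtain polynomial dependence on $w$. This is an agnostic counterpart of the noise-free bound $\Theta(n(w+\log n))$ of Daskalakis et al. [6].

General bounds for agnostic active learning do not detect this gap. For permutations, the product of the VC dimension and the disagreement coefficient is quadratic [4]. So is the star number, which governs the distribution-free bounds of [7, 8] at small error. The competitive algorithm of Price and Zhou [10] loses a factor logarithmic in the number of hypotheses, which for permutations is of order $n\log n$.

The proof has two parts. Section 3 cuts a needle-free relation into constant rectangles, with each item in only $n^{o(1)}$ of them. For two labels this is closely related to the structure theorem of Atminas [5] for graphs without large induced matchings and their complements, and we share with that work an induction on the size of the forbidden matching. Larger label sets need a further argument. Section 4 estimates the relative regret on each rectangle. It combines a Ramsey argument with entrywise matrix sampling in the style of Achlioptas and McSherry [1]. Matrix norms were used earlier to control rankings by Hazan, Kale and Shalev-Shwartz [9]. The outer iteration is that of [3], although its smoothness requirement has to be weakened (Remark 2.5).

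## 2 The Structural Property: Needles and Weakly Smooth Approximations

Let $\Sigma$ be a set of $r$ labels with an involution $\alpha\mapsto\bar\alpha$. A *relation* on a finite set $V$ gives each ordered pair of distinct items a label $f(u,v)\in\Sigma$, with $f(v,u)=\overline{f(u,v)}$. Any finite list of binary relations can be encoded in this way, by recording their truth values in both directions. Tournaments and graphs have $r=2$. A relation is *constant* if it uses a single label.

Let $\mathbf d(f,g)$ be the number of unordered pairs on which $f$ and $g$ differ. Let $\mathbf d_U(f,g)$ count only the pairs inside $U\subseteq V$.

A class $\mathcal C$ of relations is *hereditary* if it is closed under renaming items and under restriction to subsets. We assume that it has members of every size. We write $\mathcal C(V)$ for its members on $V$, and $n=|V|$.

The learner can query an unknown relation $h$ on $V$, one pair at a time. Nothing is assumed about $h$. Given a nonempty search space $\mathcal F\subseteq\mathcal C(V)$ and $\varepsilon\in(0,1)$, the learner must return, with probability at least $2/3$, some $f\in\mathcal F$ with
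$$\mathbf d(f,h)\le(1+\varepsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{g\in\mathcal F}\mathbf d(g,h).$$

**Definition 2.1.** A sequence $x_1,\dots,x_k$ of distinct items is *homogeneous* for $g$ if $g(x_i,x_j)$ is the same for all $i<j$. An *$m$-needle* is a relation $g$ on two disjoint homogeneous sequences $a_{-m},\dots,a_m$ and $b_{-m},\dots,b_m$ such that, for some label $\alpha$,
$$g(a_i,b_j)=\alpha\iff(i,j)\ne(0,0).$$
A class is *needle-free* if, for some $m\ge1$, it contains no $m$-needle.

For example, only one tournament is an $m$-needle. It is the transitive tournament on $4m+2$ items with the arc between positions $m+1$ and $3m+2$ reversed.

**Theorem 2.2.** *Every hereditary class $\mathcal C$ over a finite label set falls under exactly one of the following cases.*

*(a) All sufficiently large members are constant. Then $O(\varepsilon^{-2})$ queries suffice.*

*(b) The class is needle-free and has arbitrarily large non-constant members. Then $\Omega(n)$ queries are necessary, and*
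$$\varepsilon^{-2}\,n\,\exp\!\big(O(\sqrt{\log n\log\log n})\big)$$
*queries, made in $O(\log n)$ batches, suffice. If $r=2$, then $\varepsilon^{-2}n(\log n)^{O(1)}$ queries suffice.*

*(c) The class contains an $m$-needle for every $m$. Then $\lfloor n^2/4\rfloor/3$ queries are necessary.*

*The upper bounds hold for every $h$ and every nonempty $\mathcal F\subseteq\mathcal C(V)$. The lower bounds are for $\mathcal F=\mathcal C(V)$, and hold even under the promise $h\in\mathcal F$. Hidden constants depend only on $\mathcal C$.*

For the upper bounds we may assume that $n$ is large and that $\varepsilon\ge1/n$, since otherwise we can query every pair. Following [3], the *relative regret* of $g$ with respect to a pivot $f$ is $\Delta_f(g)=\mathbf d(g,h)-\mathbf d(f,h)$.

**Definition 2.3.** A function $\widehat\Delta_f$ is a *weakly $\varepsilon$-smooth approximation* of $\Delta_f$ if, for all $g\in\mathcal C(V)$,
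$$|\widehat\Delta_f(g)-\Delta_f(g)|\le\varepsilon\big(\mathbf d(f,g)+\mathbf d(f,h)\big).\tag{2.1}$$

The definition in [3] omits the term $\mathbf d(f,h)$. Their iteration tolerates it.

> **Algorithm 2.1** (the iteration of [3]). Start from any $f_0\in\mathcal F$. For $i=0,\dots,k-1$, construct a weakly $\varepsilon$-smooth approximation $\widehat\Delta_{f_i}$, and let $f_{i+1}$ minimize it over $\mathcal F$. Return $f_k$.

**Theorem 2.4.** *If $\varepsilon\le1/10$ and $k\ge\log_2(n^2/\varepsilon)$, then $\mathbf d(f_k,h)\le(1+13\varepsilon)\mathrm{OPT}$.*

*Proof.* Put $c_i=\mathbf d(f_i,h)$. Apply (2.1) to $f_{i+1}$ and to an optimal $g$, and use $\mathbf d(f_i,\cdot)\le c_i+\mathbf d(\cdot,h)$. This gives
$$(1-\varepsilon)c_{i+1}\le(1+\varepsilon)\mathrm{OPT}+4\varepsilon c_i.$$
The recursion has contraction factor at most $1/2$, and its fixed point is $\frac{1+\varepsilon}{1-5\varepsilon}\mathrm{OPT}\le(1+12\varepsilon)\mathrm{OPT}$. Hence $c_k\le(1+12\varepsilon)\mathrm{OPT}+\varepsilon$. The claim follows because $c_k$ and $\mathrm{OPT}$ are integers. ∎

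**Remark 2.5.** The extra term in (2.1) is needed. Take labels $0,1,2$, each fixed by the involution. Let $\mathcal C$ consist of the all-zero relations, together with those whose nonzero pairs are exactly the pairs containing one item $v$. This class is hereditary and has no $1$-needle.

Let $f\equiv0$, and let $h$ have independent uniform labels in $\{1,2\}$. Suppose an estimator has error at most $\mathbf d(f,g)/8$ for all $g$. Minimizing it over the relations centered at $v$ recovers three quarters of the labels at $v$, for every $v$. Unqueried labels remain independent fair coins, so constructing such an estimator takes $\Omega(n^2)$ queries.

## 3 Tiling a Needle-Free Relation

For disjoint $A,B\subseteq V$ we view the restriction of a relation to $A\times B$ as a matrix. A *line* is a row or a column. An *$\alpha$-diagonal of size $k$* consists of rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$ such that entry $(a_i,b_j)$ equals $\alpha$ exactly when $i\ne j$.

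A matrix is *$M$-bounded* if it has no $\alpha$-diagonal of size greater than $M$, for any $\alpha$. A relation is $M$-bounded if all its matrices are. We always take $M\ge1$.

**Lemma 3.1.** *(i) For every needle-free hereditary class there is an $M$ such that all its members are $M$-bounded.*

*(ii) In an $M$-bounded matrix, fix a label $\alpha$, and let $Z(a)$ be the set of columns where row $a$ differs from $\alpha$. Every union of sets $Z(a)$ equals the union of at most $M$ of them. The same holds with rows and columns exchanged.*

*Proof.* (i) Suppose the class has no $m$-needle. Given an $\alpha$-diagonal in a member $g$, color each pair of indices $i<j$ by $(g(a_i,a_j),g(b_i,b_j))$. If the diagonal is large enough, Ramsey's theorem gives $4m+1$ indices whose pairs all have one color. Renumber them $-2m,\dots,2m$. The items $a_i$ with $i$ even, together with the items $b_j$ with $j$ odd or zero, form an $m$-needle. This is a contradiction.

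(ii) In a minimal subfamily with the same union, every set contains a column that lies in no other. These rows and columns form an $\alpha$-diagonal. ∎

The *load* of a partition of a matrix into submatrices is the largest number of parts that meet a single line.

**Theorem 3.2.** *Fix $r$ and $M$. Every $M$-bounded matrix with at most $n$ rows and at most $n$ columns can be partitioned into constant submatrices with load $\exp(O(\sqrt{\log n\log\log n}))$. If $r=2$, load $(\log n)^{O(1)}$ can be achieved.*

*Proof.* Define the *height* of a matrix as the sum, over all labels $\alpha$, of the size of its largest $\alpha$-diagonal. The height is at most $rM$, and no summand increases when we pass to a submatrix. We use induction on the height, through the following observation.

> (∗) Suppose entry $(p,q)$ is not $\alpha$. Let $A'$ be a set of rows that have $\alpha$ in column $q$, and let $B'$ be a set of columns that have $\alpha$ in row $p$. Then $A'\times B'$ has smaller height than the whole matrix.

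Indeed, adding $p$ and $q$ enlarges any $\alpha$-diagonal of $A'\times B'$.

*One phase.* Fix $K\ge4$ and a matrix $A_0\times B_0$, and put $\theta=|B_0|/K$. We partition the matrix into pieces of three kinds: constant pieces, pieces of smaller height, and *narrow* pieces, which have at most $\theta$ columns.

A label is *frequent* in row $a$ on a column set $B$ if it occurs there more than $\theta$ times. A *task* is a triple $(A,B,\Gamma)$, where $\Gamma\subseteq\Sigma$ contains every label that is frequent on $B$ in some row of $A$. We start from $(A_0,B_0,\Sigma)$ and discard empty submatrices. A task with $|B|\le\theta$ becomes a narrow piece. Any other task falls under one of two cases.

*Case 1: each row $a\in A$ has a label $\alpha(a)$ that fills all but at most $|B|/(2rM)$ of its entries in $B$.* Let $B'\subseteq B$ be the set of columns where some row $a\in A$ differs from $\alpha(a)$. Applying Lemma 3.1(ii) once for each label gives $|B'|\le|B|/2$. Split $A\times(B\setminus B')$ into at most $r$ constant pieces, and create the task $(A,B',\Gamma)$.

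*Case 2: some row $p\in A$ has no such label.* Let $B_\alpha\subseteq B$ be the set of columns where $p$ has label $\alpha$. Then $|B_\alpha|\le(1-\frac1{2rM})|B|$ for every $\alpha$. Call a row *full* on $B_\beta$ if every label of $\Gamma$ is frequent in it on $B_\beta$. For each row $a$ that is full on some $B_\beta$, choose one such label and call it $\beta(a)$.

If $\alpha\notin\Gamma$, then $|B_\alpha|\le\theta$, and $A\times B_\alpha$ becomes a narrow piece. If $\alpha\in\Gamma$, divide the rows of $A\times B_\alpha$ into three groups.

1. The rows with $\beta(a)=\alpha$ form one task, with columns $B_\alpha$ and label set $\Gamma$.
2. In each row with $\beta(a)$ undefined, some $\gamma\in\Gamma$ is not frequent on $B_\alpha$. Grouping these rows by $\gamma$ gives at most $r$ tasks, with columns $B_\alpha$ and label sets $\Gamma\setminus\{\gamma\}$.
3. Each remaining row has more than $\theta\ge|B|/K$ entries $\alpha$ in $B\setminus B_\alpha$. Greedy selection gives $O(K\log n)$ columns $q\in B\setminus B_\alpha$ such that each of these rows has $\alpha$ in one of them. Group the rows by such a column. By (∗), each group forms with $B_\alpha$ a piece of smaller height.

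Now fix a line. When a task containing it is processed, the line passes to at most one task with the same $\Gamma$, and the number of columns in that task is smaller by a factor $1-\frac1{2rM}$ or better. A chain of such tasks therefore has length at most $\ell=O(\log K)$. At each step of the chain, the line also passes to at most $r$ tasks with a smaller label set. By induction on $|\Gamma|$, it lies in at most $(2r\ell)^{r+1}$ tasks in all.

Put $J=r(2r\ell)^{r+1}=(\log K)^{O(1)}$. The line then meets at most $J$ narrow pieces and $O(JK\log n)$ other pieces.

*Repeating the phase.* Apply the phase again to each narrow piece, and continue in this way. Narrow pieces of generation $i$ have at most $n/K^i$ columns, and a line meets at most $J^i$ of them. None remain once $i>\log n/\log K$. We obtain a partition into constant pieces and pieces of smaller height, with load
$$O(K\log n)\cdot J^{\,2+\log n/\log K}.$$
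For $\log K=\sqrt{\log n\log\log n}$ this is $\exp(O(\sqrt{\log n\log\log n}))$. The induction on the height multiplies at most $rM+1$ such factors, which proves the first claim.

*Two labels.* Take $K=2n$. Then $\theta<1$, so there are no narrow pieces. In group 3, having $\alpha$ in a column is the same as differing there from the other label. By Lemma 3.1(ii), $M$ columns $q$ therefore suffice in place of $O(K\log n)$. A single phase now has load $O(J)=(\log n)^{O(1)}$, and the induction on the height finishes the proof. ∎

A *$\lambda$-tiling* of a relation is a partition of the unordered pairs of $V$ into rectangles $A\times B$, with $A\cap B=\emptyset$, such that the relation is constant on each rectangle and each item belongs to at most $\lambda$ rectangles.

**Corollary 3.3.** *In a needle-free hereditary class, every member on $n$ items has a $\lambda$-tiling with $\lambda=\exp(O(\sqrt{\log n\log\log n}))$. If $r=2$, one can take $\lambda=(\log n)^{O(1)}$.*

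*Proof.* Halving $V$ recursively partitions its pairs into matrices, with each item in at most $\lceil\log_2n\rceil$ of them. Apply Lemma 3.1(i) and Theorem 3.2 to each matrix. ∎

## 4 Weakly Smooth Approximations for Needle-Free Classes

### 4.1 Frames

Sampling can miss a few scattered disagreements inside a large rectangle. We refine the tiling so that such disagreements can be charged to many others.

**Definition 4.1.** A *$(\Lambda,\kappa)$-frame* for $f$ is a partition of the unordered pairs of $V$ into *blocks* $A\times B$, with $A\cap B=\emptyset$, on each of which $f$ is constant. Each block has an associated set $U\supseteq A\cup B$, and two conditions hold.

1. Each item lies in the set $U$ of at most $\Lambda$ blocks.
2. For each block and each $g\in\mathcal C(V)$, some set of at most $\kappa\,\mathbf d_U(f,g)/t$ items meets every pair of the block on which $g\neq f$. Here $t=\min(|A|,|B|)$.

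**Lemma 4.2.** *Let $\mathcal C$ be hereditary and needle-free. If $f$ has a $\lambda$-tiling, then it has a frame with $\Lambda=O(\lambda\log^2n)$ and $\kappa=O(1)$.*

*Proof.* Suppose $\mathcal C$ has no $m$-needle. By Ramsey's theorem there is an $R$ such that any $R$ items contain a homogeneous sequence of length $2m+1$. Put $c=(2R)^{-(2m+1)}$. Call $a\in S$ *central in $S$* if it is the middle term of at least $c|S|^{2m}$ sequences of length $2m+1$ in $S$ that are homogeneous for $f$.

If $|S|\ge2R$, then at least half of $S$ is central. Otherwise the set $S'$ of non-central items has $|S'|\ge|S|/2\ge R$. By double counting, $S'$ contains at least
$$\binom{|S'|}{2m+1}\Big/\binom{R}{2m+1}\ge(|S'|/R)^{2m+1}$$
homogeneous sequences of length $2m+1$. Some item of $S'$ is the middle term of at least $|S'|^{2m}/R^{2m+1}\ge c|S|^{2m}$ of them, which is a contradiction.

Take a rectangle of the tiling, and let $U$ be the union of its two sides. Split each side into layers as follows. As long as the remaining set has at least $2R$ items, remove its central items as one layer. What is left at the end is the last layer. Each side has $O(\log n)$ layers. The blocks are the products of a layer of one side with a layer of the other, so condition 1 holds.

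For condition 2, fix a block $A\times B$ and a member $g$. Let $D$ be the graph of pairs in $U$ on which $f\ne g$, and put $\eta=c^2/(4m+2)^2$. If $t<2R$, take one endpoint of every edge of $D$, which gives at most $2R|D|/t$ items. If $|D|\ge\eta t^2$, take the smaller side of the block, which has $t\le|D|/(\eta t)$ items.

In the remaining case, $A$ and $B$ consist of central items of disjoint sets $S_A$ and $S_B$. Both sets have size at least $t$, and $f$ is constant on $S_A\times S_B$. Take the items of degree at least $\eta t$ in $D$. There are at most $2|D|/(\eta t)$ of them. Suppose they miss an edge $ab$ of $D$ with $a\in A$ and $b\in B$.

Draw $2m$ items from $S_A$ and $2m$ items from $S_B$, uniformly and independently. With probability at least $c^2$, they complete $a$ and $b$ to two sequences that are homogeneous for $f$ and have $a$ and $b$ as middle terms. Apart from $ab$, each pair among the $4m+2$ positions is an edge of $D$ with probability less than $2\eta$. The probability that any of them is an edge is thus less than $(4m+2)^2\eta=c^2$.

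So in some outcome both sequences are homogeneous, and $ab$ is the only pair among their items on which $g\neq f$. The restriction of $g$ to these items is an $m$-needle, which is a contradiction. Hence $\kappa=\max(2R,2/\eta)$ works. ∎

### 4.2 The estimator

In this subsection we assume only that every member of $\mathcal C(V)$ is $M$-bounded and has a $\lambda$-tiling, and that the pivot $f$ has a $(\Lambda,\kappa)$-frame. Hidden constants depend only on $r$.

Fix a block $A\times B$ on which $f\equiv\alpha$. Let $D$ be the set of its entries where $g\ne\alpha$, and let $E$ be the set where $h\ne\alpha$. Let $G_\beta$ and $H_\beta$ be the indicator matrices of $g=\beta$ and $h=\beta$ on the block. Checking entry by entry, the block contributes
$$|D|-\sum_{\beta,\gamma\ne\alpha}(1+\mathbf 1_{\beta=\gamma})\,\langle G_\beta,H_\gamma\rangle\tag{4.1}$$
to $\Delta_f(g)$. The first term needs no queries. The next lemma shows that, for the second term, approximating $H_\gamma$ in the spectral norm $\|\cdot\|$ is enough.

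**Lemma 4.3.** *For every $g\in\mathcal C(V)$ and every real matrix $Z$ on the block,*
$$\sum_{\beta\ne\alpha}|\langle G_\beta,Z\rangle|\le\lambda\sqrt{2M|D|(1+\log_2n)}\;\|Z\|.$$

*Proof.* Let $A_i$ be the set of rows whose number of entries in $D$ lies in $[2^i,2^{i+1})$. By Lemma 3.1(ii), these entries lie in a set $B_i$ of at most $M2^{i+1}$ columns. Hence $\sum_i|A_i||B_i|\le2M|D|$.

The tiling of $g$ cuts $A_i\times B_i$ into constant submatrices $P\times Q$ with load at most $\lambda$. By Cauchy–Schwarz, they satisfy $\sum\sqrt{|P||Q|}\le\lambda\sqrt{|A_i||B_i|}$. Each $G_\beta$ with $\beta\ne\alpha$ is the sum of the indicators of those submatrices that have label $\beta$. Moreover $|\langle\mathbf 1_{P\times Q},Z\rangle|\le\sqrt{|P||Q|}\,\|Z\|$. Summing over $i$ and applying Cauchy–Schwarz again gives the claim. ∎

Let $s$ be a large constant times $\log n$, and let $\xi\in(0,1)$ be a parameter. Consider a line of $\ell$ entries, $z$ of which lie in $E$. To *test it at threshold $\tau$*, query $\lceil s\ell/\tau\rceil$ independent uniform entries, and let $\hat z$ be $\ell$ times the fraction of them that lie in $E$. The line is *heavy* if $\hat z\ge2\tau$, and *light* otherwise.

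By Bernstein's inequality, $|\hat z-z|\le\frac12\max(z,\tau)$ except with probability $2e^{-s/10}$. In that event,
$$\text{heavy}\ \Rightarrow\ z/2\le\hat z\le3z/2,\qquad\quad\text{light}\ \Rightarrow\ z\le4\tau.\tag{4.2}$$

We query the block in three batches. Recall that $t=\min(|A|,|B|)$.

**Batch 1.** Test every line of the block at threshold $\xi t$. Group the heavy columns according to $\lfloor\log_2\hat z\rfloor$, and do the same for the heavy rows. Each group $Y$ of columns, with the set $X$ of all rows, forms a *strip*. Each group $Y$ of rows, with the set $X$ of light columns, also forms a strip. The strips are disjoint, and they cover every entry except those whose row and column are both light. Transposing if necessary, we write a strip as $X\times Y$. Let $e_Y$ be the sum of the estimates $\hat z$ over the lines of $Y$.

**Batch 2.** In each strip, test every line $\{x\}\times Y$ at threshold $\xi^2|Y|$. Denote its true count by $z_x$ and its estimate by $\hat z_x$.

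**Batch 3.** For each $x$ found heavy in Batch 2, query each entry of $\{x\}\times Y$ independently with probability
$$p_x=\min\Big\{1,\ \frac{s}{\xi^2}\Big(\frac1{|Y|}+\frac{\hat z_x}{e_Y}\Big)\Big\}.$$

Let $\widehat H_\gamma$ equal $H_\gamma/p_x$ on the entries queried in Batch 3, and zero elsewhere. The estimator $\widehat\Delta_f(g)$ is the sum of (4.1) over all blocks, with $\widehat H_\gamma$ in place of $H_\gamma$.

**Theorem 4.4.** *Under the assumptions of this subsection, and for a suitable $\xi$, the following holds with probability at least $1-n^{-3}$. The function $\widehat\Delta_f$ is a weakly $\varepsilon$-smooth approximation of $\Delta_f$, and the number of queries is*
$$O\Big(\varepsilon^{-2}\,n\,\Lambda\,\big(\kappa\Lambda+\lambda\sqrt M\log n\big)^2\log^2n\Big).$$

*Proof.* There are polynomially many tests, so we may assume that (4.2) holds for all of them. Fix a block. It then has $O(\log n)$ strips, and $\sum_Ye_Y\le3|E|$. In a strip $X\times Y$, each line $y\in Y$ has at most $4e_Y/|Y|$ entries in $E$, and the whole strip has at most $2e_Y$.

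*Queries.* Batch 1 makes $O(s\xi^{-1}(|A|+|B|))$ queries. In each strip, Batch 2 makes $O(s\xi^{-2}|X|)$ queries, and Batch 3 makes at most $s\xi^{-2}(|X|+3|Y|)$ in expectation. The sum of $|A|+|B|$ over all blocks is at most $\Lambda n$. By a Chernoff bound, the total is $O(\xi^{-2}\Lambda n\log^2n)$ except with probability $n^{-4}$.

*Error on a strip.* Consider first the lines $x$ found light in Batch 2. On them $\widehat H_\gamma=0$, while $H_\gamma$ has row sums at most $4\xi^2|Y|$ and column sums at most $4e_Y/|Y|$. The spectral norm is at most the geometric mean of these two bounds, which is $4\xi\sqrt{e_Y}$.

For the heavy lines we use the matrix Bernstein inequality [11, Theorem 1.6]. Let $Z_j$ be independent centered $d_1\times d_2$ matrices with $\|Z_j\|\le L$. Suppose that $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ both have norm at most $\sigma^2$. Then
$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge u\Big]\le(d_1+d_2)\exp\Big(-\dfrac{u^2/2}{\sigma^2+Lu/3}\Big).$$

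Take one summand for each entry of $\widehat H_\gamma-H_\gamma$ on the heavy lines. Entries with $p_x=1$ vanish, so assume $p_x<1$. The two variance matrices are diagonal. Their entries are at most
$$\frac{z_x}{p_x}\le\frac{2\xi^2e_Y}{s}\qquad\text{and}\qquad\frac{4e_Y}{|Y|}\cdot\frac{\xi^2|Y|}{s}=\frac{4\xi^2e_Y}{s},$$
respectively. Since $\hat z_x\ge2\xi^2|Y|$, the inequality of arithmetic and geometric means gives $1/p_x\le\xi\sqrt{e_Y}/s$, and we take this as $L$. With $u=\xi\sqrt{e_Y}$, the failure probability is at most $ne^{-s/9}$. A union bound covers all blocks, strips and labels.

The error on each strip therefore has norm at most $5\xi\sqrt{e_Y}$. Let $H'_\gamma$ be $H_\gamma$ with all entries outside the strips set to zero. Summing over the strips gives
$$\|\widehat H_\gamma-H'_\gamma\|=O\big(\xi\sqrt{|E|\log n}\big).$$
This event does not involve $g$. By Lemma 4.3, for all $g\in\mathcal C(V)$ at once, the strips contribute to (4.1) an error of
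$$O\big(\xi\lambda\sqrt M\log n\big)\sqrt{|D||E|}\ \le\ O\big(\xi\lambda\sqrt M\log n\big)\,(|D|+|E|).$$

*Error outside the strips.* Only entries of $D\cap E$ matter, and each contributes at most $2$. Both lines through such an entry were light in Batch 1, so each of them holds at most $4\xi t$ entries of $E$. By Definition 4.1, at most $\kappa\,\mathbf d_U(f,g)/t$ lines cover $D$. The error is therefore at most $8\kappa\xi\,\mathbf d_U(f,g)$.

*Summing over blocks.* The sizes $|D|$ add up to $\mathbf d(f,g)$, and the sizes $|E|$ add up to $\mathbf d(f,h)$. The terms $\mathbf d_U(f,g)$ add up to at most $\Lambda\,\mathbf d(f,g)$. So (2.1) holds when $\xi$ is a small constant times $\varepsilon/(\kappa\Lambda+\lambda\sqrt M\log n)$. ∎

**Corollary 4.5.** *The upper bounds of Theorem 2.2(b) hold.*

*Proof.* Lemma 3.1, Corollary 3.3 and Lemma 4.2 supply the assumptions of Theorem 4.4 for every pivot in $\mathcal C(V)$, with $M,\kappa=O(1)$ and $\Lambda=O(\lambda\log^2n)$. Run Algorithm 2.1 with accuracy $\varepsilon/13$ for $O(\log n)$ iterations, using fresh samples each time and stopping if the query bound is exceeded. By Theorem 2.4, this succeeds with high probability and uses $\varepsilon^{-2}n\lambda^3(\log n)^{O(1)}$ queries. ∎

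## 5 Lower Bounds and the Constant Case

We now finish the proof of Theorem 2.2. The three cases are exhaustive. They are exclusive because a needle is not constant.

Both lower bounds use the standard sensitivity argument. If $h\in\mathcal C(V)$, then $\mathrm{OPT}=0$, and the learner must return $h$ itself. Let $f\ne g$ be members of $\mathcal C(V)$. With the same random choices, the runs on $f$ and $g$ coincide until a pair on which they differ is queried. So the run on $f$ queries such a pair with probability at least $1/3$.

*Case (c).* Take an $n$-needle in $\mathcal C$, and put $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. Let $f$ be its restriction to $a_1,\dots,a_k,b_1,\dots,b_l$. For $1\le i\le k$ and $1\le j\le l$, restrict it instead to $a_{1-i},\dots,a_{k-i},b_{1-j},\dots,b_{l-j}$, and rename these items in order as $a_1,\dots,a_k,b_1,\dots,b_l$. By homogeneity, the result differs from $f$ only on the pair $a_ib_j$. The run on $f$ thus queries each of $kl=\lfloor n^2/4\rfloor$ pairs with probability at least $1/3$.

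*The lower bound in case (b).* Take a non-constant member large enough to contain a homogeneous sequence of length $n$. Let $\alpha$ be the label of this sequence, and let $f$ be the restriction to it. We claim that for each item $v$, some member of $\mathcal C(V)$ other than $f$ agrees with $f$ on all pairs that avoid $v$.

If $\alpha\ne\bar\alpha$, move $v$ to another position in the sequence. If $\alpha=\bar\alpha$, extend the sequence to a maximal set $S$ whose pairs all have label $\alpha$. Some item $v'\notin S$ has a different label with some $u\in S$. Restrict to $v'$, $u$ and $n-2$ further items of $S$, and rename so that $v'$ becomes $v$. This proves the claim.

The run on $f$ therefore touches each item with probability at least $1/3$, which takes at least $n/6$ queries in expectation.

*Case (a).* For large $n$, the search space consists of at most $r$ constant relations, any two of which are at distance $N=\binom n2$. Using $O(\varepsilon^{-2})$ uniform queries, estimate all their losses within $\varepsilon N/8$, and return the best one. Its loss is at most $\mathrm{OPT}+\varepsilon N/4$. If it is not optimal, the triangle inequality gives $N\le2\,\mathrm{OPT}+\varepsilon N/4$. Then $\mathrm{OPT}\ge N/4$, and the loss is at most $(1+\varepsilon)\mathrm{OPT}$. ∎

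## 6 Weakly Smooth Approximations for Preorders: The Bounded Width Version

The constants in Theorem 2.2 come from Ramsey's theorem. For a specific class one can do much better by checking the assumptions of Theorem 4.4 directly.

A *preorder* $\preceq$ is a reflexive and transitive relation. We label $(u,v)$ by the two bits $\mathbf 1_{u\preceq v}$ and $\mathbf 1_{v\preceq u}$. The *width* is the largest number of pairwise incomparable items. Preorders of width at most $w$ include rankings with or without ties, clusterings with at most $w$ clusters, and partial orders of width at most $w$.

**Theorem 6.1.** *Let $\mathcal F$ be any nonempty set of preorders of width at most $w$ on $n$ items. For arbitrary $h$, a member of $\mathcal F$ with loss at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ using $\varepsilon^{-2}w^4\,n(\log n)^{O(1)}$ queries. The hidden constants are absolute.*

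*Proof.* Let $\mathcal C$ be the class of preorders of width at most $w$. By Dilworth's theorem, each member splits into at most $w$ chains. We list each chain in nondecreasing order. For either bit, the rows belonging to one chain have nested sets of ones.

*Diagonals.* An $\alpha$-diagonal of size greater than $2w$ has two rows in the same chain whose diagonal entries differ from $\alpha$ in the same bit. This contradicts nesting, so we may take $M=2w$.

*Tilings.* A binary matrix with nested rows has a partition into constant submatrices with load $O(\log n)$. To see this, let $S$ be the set of ones of the median row. The smaller rows are zero outside $S$, and the larger rows are one on $S$. The two remaining submatrices share no line and have half as many rows, so we can recurse on them.

Now partition the pairs of $V$ into products of distinct chains, and use recursive halving inside each chain. Apply the partition above to the first bit of each matrix, and then to the second bit of each resulting part. This gives a $\lambda$-tiling with $\lambda=O(w\log^3n)$, in which each side of each rectangle lies in one chain.

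*Frames.* Take a rectangle $A\times B$ in this tiling of $f$, and put $U=A\cup B$. Let $A_i$ consist of the items whose position, counted from the nearer end of $A$, lies in $[2^i,2^{i+1})$. Use the blocks $A_i\times B$. Then $\Lambda=O(\lambda\log n)$, and the block $A_i\times B$ has $t\le2^{i+1}$.

Suppose that a preorder $g$ differs from $f$ on $(a,b)\in A_i\times B$ in the bit $\mathbf 1_{a\preceq b}$. The other bit is symmetric.

- If $a\preceq b$ holds only in $f$, consider any $a'$ after $a$ in $A$. In $f$ we have $a\preceq a'\preceq b$, so $g$ differs from $f$ on $aa'$ or on $a'b$.
- If $a\preceq b$ holds only in $g$, consider any $a'$ before $a$ in $A$. In $f$ we have $a'\preceq a$ and $a'\not\preceq b$, so again $g$ differs from $f$ on $aa'$ or on $a'b$.

In both cases there are at least $2^i-1$ choices of $a'$. Counting the pair $ab$ as well, one of $a$ and $b$ lies in at least $2^{i-1}\ge t/4$ disagreeing pairs inside $U$. At most $8\,\mathbf d_U(f,g)/t$ items have this property, so $\kappa=8$.

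Substituting these values into Theorem 4.4 and applying Theorem 2.4 completes the proof. ∎

We do not know whether the factor $n^{o(1)}$ in Theorem 2.2(b) can be made polylogarithmic for every label set. By Corollary 4.5, it would suffice to improve Theorem 3.2.

## References

[1] Dimitris Achlioptas and Frank McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

[2] Nir Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 13, 2012. arXiv:1011.0108.

[3] Nir Ailon, Ron Begleiter, and Esther Ezra. Selective sampling with almost optimal guarantees for learning to rank from pairwise preferences. Workshop abstract, 2011.

[4] Nir Ailon, Ron Begleiter, and Esther Ezra. Active learning using smooth relative regret approximations with applications. *Journal of Machine Learning Research*, 15, 2014. arXiv:1110.2136.

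[5] Aistis Atminas. Classes of graphs without star forests and related graphs. *Discrete Mathematics*, 345, 2022.

[6] Constantinos Daskalakis, Richard M. Karp, Elchanan Mossel, Samantha Riesenfeld, and Elad Verbin. Sorting and selection in posets. *SIAM Journal on Computing*, 40(3), 2011. arXiv:0707.1532.

[7] Steve Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[8] Steve Hanneke and Liu Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[9] Elad Hazan, Satyen Kale, and Shai Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[10] Eric Price and Yihan Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023. arXiv:2310.18786.

[11] Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
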